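\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{\bf Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bin}{\{0,1\}}

\newenvironment{keywords}{\noindent\sc Keywords:\rm}{\mbox{}}

\begin{document}

\title{On the complexities at which a string has a typical model
or a weak sufficient statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is investigated, in the length conditional setting, for which $k$ a
string of length $n$ has a typical model or a weak sufficient statistic of
complexity $k$. Between the $m$-depth and the complexity of the string, the
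least deficiencies at the different $k$ satisfy a Kraft inequality. It is
shown that for incompressible strings and $k\leq(1-\varepsilon)n$ nothing
else limits them: every function that satisfies the inequality is a lower
bound for the deficiencies of some such string, up to a term
$K(K(k)|k)+O(1)$, which is necessary within its logarithm. It is also shown
that a gap of linear length can start at the $m$-depth. Hence, for every
sufficiently large constant in their definitions, the minimal typical models
and minimal weak sufficient statistics of some strings carry a linear amount
of non-Halting information. This refutes their equivalence with the Halting
problem for short programs, stated by Bauwens in 2009.
\\[5pt]
\begin{keywords}
typical model -- weak sufficient statistic -- $m$-depth --
Kraft inequality -- Halting problem -- Kolmogorov complexity
\end{keywords}
\end{abstract}

\section{Introduction}

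A model is a plausible explanation of some data if the data look like an
ordinary outcome of it. Algorithmic statistics makes this precise for an
individual string $x$. A semimeasure $P$ is typical for $x$ if, given $P$,
there is no description of $x$ much shorter than $-\log P(x)$. It is a
sufficient statistic if a description of $P$, followed by the code of $x$
under $P$, is an almost shortest description of $x$ \cite{GTV,VV}.

Within logarithmic bounds it is known where such models are found. They
exist at all complexities from some threshold up to the complexity of $x$.
The threshold is a form of computational depth, and there the model can be
taken equivalent to an initial segment of the Halting sequence
\cite{GTV,VV,VS,ABST}.

Within constant bounds, a string has only boundedly many sufficient
statistics \cite{GTV}. Bauwens showed that the simplest of them can exceed
the $m$-depth by a linear term \cite[Proposition 5.1]{Bauwens}, and further
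results on two-part codes at this precision are given in \cite{ABST}. To
remove this effect he introduced weak sufficient statistics, for which the
complexity of the model is given for free. He showed that an incompressible
string has linearly many of them. He also stated that a minimal weak
sufficient statistic, a minimal typical model and the Halting problem for
programs up to some length are equivalent within constant bounds
\cite[Sections 6 and 7]{Bauwens}.

In this paper it is asked which complexities can be \emph{missing}. Call a
number $k$ between the $m$-depth and the complexity of $x$ a gap if all
models of complexity $k$ fit $x$ badly. Can there be gaps, and where?

Proposition \ref{prop:upper} gives two simple restrictions. The sizes of the
gaps satisfy a Kraft inequality, and there are no gaps much above the amount
of Halting information in $x$. The main result, Proposition
\ref{prop:kraft}, is a converse. Up to complexity $(1-\varepsilon)n$, all
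gaps that the Kraft inequality allows occur together for some incompressible
string of length $n$, with a loss of $K(K(k)|k)+O(1)$ in their sizes. This
loss is bounded for incompressible $k$, and by Proposition \ref{prop:loss}
it is necessary within its logarithm.

In Proposition \ref{prop:minimal} a gap of linear length is placed directly
above the $m$-depth. The minimal typical models and minimal weak sufficient
statistics then contain a linear amount of noise, so the equivalence stated
in \cite{Bauwens} fails. For other strings the noise exceeds any given
computable function of the $m$-depth. These bounds also hold for the
ordinary randomness deficiency, and therefore extend the lower bounds for
sufficient statistics in \cite{Bauwens} to a larger class of models.

Both constructions use Lemma \ref{lem:seal}, which stores a secret in an
incompressible string so that no simple model can profit from it. That
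a random object can become deep when side information is given is known for
infinite sequences and oracles \cite{BDM}. Here the side information is only
the complexity or the size of a model. The gaps have size at most
$\log n+O(1)$, so the theory within logarithmic bounds is unaffected. Set
models and probabilistic models are treated, function models are not.

\section{Definitions and notation}

As in \cite{Bauwens}, \emph{the length $n$ of $x$ is given to all
algorithms and is an implicit condition in all complexities}. The length of
a string $u$ is $l(u)$, its first $i$ bits are $u^i$, and logarithms are
binary. The relations $\leq^+$, $\geq^+$ and $=^+$ hold up to an additive
constant independent of $n$.

Let $\Phi$ be an optimal prefix-free interpreter, $K$ its complexity, and
$C$ plain complexity. Let $K^H$ be prefix-free complexity with the Halting
sequence $H$ as an oracle, and let $I(x;H)=K(x)-K^H(x)$. The following
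standard results are used \cite{LV}. Prefix-free complexity is additive:
\[
 K(a,b|w)=^+K(a|w)+K(b|a,K(a|w),w).
\]
The coding theorem states that $K(y|w)\leq^+-\log\mu(y|w)$ if $\mu\geq0$ is
lower semicomputable and $\sum_y\mu(y|w)$ is bounded. Both results also hold
relative to $H$. Levin's formula is
\begin{equation}\label{eq:levin}
 C(x)=^+K(x|C(x))=^+\min\{k:K(x|k)\leq k\}.
\end{equation}
In a set of $2^\ell$ strings, at least half have prefix-free complexity at
least $\ell$, for any fixed condition and oracle. Since $n$ is given,
$K(k)\leq^+\log n$ for $k=O(n)$, and $K(u)\leq^+l(u)$ if $l(u)$ is
computable from $n$.

A \emph{model} on $\bin^n$ is a table $P$ of nonnegative rationals with
$\sum_{x\in\bin^n}P(x)\leq1$. It is a model for $x$ if $P(x)>0$. A finite
set is identified with its uniform distribution. The \emph{randomness
deficiency} of $x$ is
\[
 \delta(x|P)=-\log P(x)-K(x|P)\geq^+0 .
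\]

\begin{definition}\label{def:models}
Let $c\geq0$ be an integer. A model $P$ for $x$ is
\begin{itemize}
\item \emph{$c$-fitting} if $\delta(x|P)\leq c$;
\item \emph{$c$-typical} if $-\log P(x)\leq K(x|P,C(P))+c$;
\item a \emph{weak sufficient statistic} ($c$-WSS) if
 $C(P)-\log P(x)\leq K(x|C(P))+c$;
\item a \emph{sufficient statistic} ($c$-SS) if
 $K(P)-\log P(x)\leq K(x)+c$.
\end{itemize}
It is \emph{$c$-good} if it has at least one of these properties. A model of
one of the four kinds is \emph{minimal} if its complexity is least among the
models of that kind, within a constant.
\end{definition}

The last three notions are those of \cite{Bauwens} with the constant made
explicit; the pair $P,C(P)$ is equivalent to a shortest plain program for
$P$. The results below hold whether minimality refers to $C$ or to $K$.

\begin{definition}
The \emph{deficiencies of $x$ at level $k$} are
\begin{align*}
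 T_x(k)&=\min\{-\log P(x)-K(x|P,k): C(P)\leq k\},\\
 W_x(k)&=\min\{k-\log P(x)-K(x|k): C(P)\leq k\}.
\end{align*}
\end{definition}

If $T_x(k)>c$, then $x$ has no $c$-typical model with $C(P)=k$. If
$W_x(k)>c$, it has no $c$-WSS with $C(P)=k$. The next lemma contains a
converse for $W_x$.

\begin{lemma}\label{lem:basic}
One has $T_x(k)\leq^+W_x(k)$. Every $c$-WSS is $(c+O(1))$-typical, and every
$c$-good model satisfies $\delta(x|P)\leq^+c$. If $C(P)\leq k$ and
$k-\log P(x)-K(x|k)\leq c$, then $P$ is a $(c+O(1))$-WSS and
$C(P)\geq^+k-2c$.
\end{lemma}

\begin{proof}
If $C(P)\leq k$, then $K(P|k)\leq^+k$, hence $K(x|k)\leq^+k+K(x|P,k)$.
Together with $K(x)\leq^+K(P)+K(x|P)$ this gives the first three claims. For
the last one, write $C(P)=k-h$. Since $K(x|k)\leq^+K(x|k-h)+h/2$,
\[
 0\leq^+C(P)-\log P(x)-K(x|C(P))\leq^+c-h/2. \qedhere
\]
\end{proof}

\section{$m$-depth and a Kraft inequality}

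Given a condition $w$, enumerate the halting programs $p_1,p_2,\dots$ of
$\Phi(\cdot|w)$ without repetition. Let
\[
 \Omega_t(w)=\sum_{s\leq t}2^{-l(p_s)},\qquad
 \Omega(w)=\lim_t\Omega_t(w).
\]
The \emph{interval of $p_t$} is $[\Omega_{t-1}(w),\Omega_t(w))$. Let
$\Omega^j(w)$ be the first $j$ bits of $\Omega(w)$. An empty condition is
omitted. By Chaitin's theorem \cite{LV},
\begin{equation}\label{eq:chaitin}
 K(\Omega^j(w)|w)\geq^+j\qquad\text{for all $j$ and $w$.}
\end{equation}
In particular $\Omega(w)$ is irrational and exceeds a positive constant.

\begin{definition}
The \emph{$m$-depth} $k_x^e$ of $x$ at significance $e\geq0$ is the least
$k$ such that the interval of some program for $x$ of length at most
$K(x)+e$ begins below $\Omega-2^{-k}$.
\end{definition}

This is \cite[Definition 3.1]{Bauwens} with an explicit constant, except
that all halting programs are counted in $\Omega$. The following lemma is a
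form of the standard models of \cite{GTV}, see also \cite{Bauwens,VS}.

\begin{lemma}\label{lem:standard}
Let $\Phi(p|w)=x$ and $k\leq l(p)$. If the interval of $p$ begins below
$\Omega(w)-2^{1-k}$, then some model $P$ with $-\log P(x)\leq l(p)-k+1$ is
computed by a fixed algorithm from $w$ and a string of length $k$.
\end{lemma}

\begin{proof}
The interval of $p$ is covered by two adjacent dyadic intervals of length
$2^{-k}$ that end below $\Omega(w)$. One of them, $J$, contains at least
half of it. Given the $k$ bits that name $J$, enumerate programs until their
intervals cover $J$. For $x'\in\bin^n$, let $P(x')$ be the fraction of $J$
covered by programs for $x'$.
\end{proof}

\begin{proposition}\label{prop:upper}
There is a constant $c_0$ such that for all $x\in\bin^n$ and $e\geq0$:
\begin{enumerate}[(a)]
\item For $k_x^e+c_0\leq k\leq K(x)$ one has
 $W_x(k)\leq^+K(x)-K(x|k)+e$. Summed over these $k$,
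 \begin{equation}\label{eq:kraft}
  \sum_k2^{W_x(k)-K(k)}=O(2^e).
 \end{equation}
\item If $K(x)\geq n-e$, then $W_x(k)\leq^+n-K(x|k)$ for
 $c_0\leq k\leq n$, and \eqref{eq:kraft} holds for the sum over these $k$.
\item If $c_0\leq k\leq C(x)$ and $k-K(k)>I(x;H)+c_0$, then
 $W_x(k)\leq c_0$.
\end{enumerate}
\end{proposition}

Part (b) is a weighted form of \cite[Proposition 6.2]{Bauwens}. Part (c) is
a levelwise form of Levin's observation that strings without simple fitting
models have much Halting information \cite[Section 4.6]{VS}.

\begin{proof}
Let $k'=k-c'$. The constant $c'$ is chosen so large that the models below,
which are computed from $k'$ bits, have $C(P)\leq k$.

For (a), apply Lemma \ref{lem:standard} with $k'$ to the program that
defines $k_x^e$. This gives $-\log P(x)\leq^+K(x)+e-k$, as required. By the
coding theorem, $\sum_k2^{-K(k)-K(x|k)}=O(2^{-K(x)})$, and
\eqref{eq:kraft} follows. For (b), use the set of all $n$-bit extensions of
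$x^{k'}$ and the same sum.

For (c), let $w=k'$ and let $p$ be a shortest program for $x$ given $k'$. By
\eqref{eq:levin}, $l(p)\geq k'$ if $c'$ is large. If Lemma
\ref{lem:standard} applies, then $W_x(k)\leq^+0$; here $w$ is read from the
length of the $k'$-bit string. Otherwise the interval of $p$ begins at or
above $\Omega(k')-2^{1-k'}$. The programs with this property can be
enumerated with $H$, and their intervals have total length at most
$2^{1-k'}$. The coding theorem gives $K^H(x|k')\leq^+l(p)-k'$. Hence
$K^H(x)\leq^+K(k)+K(x)-k$, which contradicts the assumption for large $c_0$.
\end{proof}

\begin{corollary}\label{cor:upper}
For all $e\geq0$ and all $c$ above some constant, every $x\in\bin^n$ has a
model $P$ that is $c$-fitting, $c$-typical and a $c$-WSS, with
\[
 C(P)\leq k_x^e+O(2^{e-c}n)+O(1).
\]
\end{corollary}

\begin{proof}
Since $K(k)\leq^+\log n$, only $O(2^{e-c}n)$ of the levels in
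\eqref{eq:kraft} have $W_x(k)>c-O(1)$. Apply Lemma \ref{lem:basic} at the
first other level. If there is none, then
$K(x)\leq k_x^e+O(2^{e-c}n)+O(1)$, and one takes $\{x\}$, which is an
$O(1)$-WSS by \eqref{eq:levin}.
\end{proof}

\section{An incompressible string can have prescribed gaps}

Write $\kappa(k)=K(K(k)|k)$. For $k\leq n$ one has
$\kappa(k)\leq^+\log\log n$. If $K(k)\geq\log n-1$, which holds for at least
half of these $k$, then $\kappa(k)=O(1)$.

\begin{proposition}\label{prop:kraft}
For every rational $\varepsilon\in(0,1)$ there is a $c_\varepsilon$ such that
the following holds for all large $n$. If
$f:\{0,\dots,n\}\to\mathbb Z$ satisfies
\[
 \sum_k2^{f(k)-K(k)}\leq1,
\]
then there is an $x\in\bin^n$ with $K(x)\geq n-c_\varepsilon$ and
\[
 T_x(k)\geq f(k)-\kappa(k)-c_\varepsilon
 \qquad\text{for all }k\leq(1-\varepsilon)n .
\]
\end{proposition}

By Lemma \ref{lem:basic} the same holds for $W_x$. No assumption is made on
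the complexity of $f$. For example, take \emph{any} set of at most $2^{-c}n$
levels $k\leq(1-\varepsilon)n$ with $K(k)\geq\log n-1$. Let $f=c-2$ on this
set and $f=-1$ elsewhere. Then one incompressible string has deficiency at
least $c-O(1)$ at all of these levels.

The idea of the proof is as follows. If a string contains a description $u$
of $f$, then a level $k$ with large $f(k)$ helps to compress it. This alone
gives no gap, because a model of complexity $k$ could use the same help.
Therefore $u$ is encoded by a map whose value is chosen only after all
simple models have appeared, and which spreads the possible values of $u$
evenly over each of them. To wait that long, bits of a halting probability
are added to $u$. They are incompressible, so the result is incompressible
too.

The next lemma constructs the map. It uses the method of conditional
expectations with an exponential potential \cite{ES,Raghavan}.

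\begin{lemma}\label{lem:seal}
Let $N,\ell,b$ be natural numbers computable from $n$, with
$\ell+b+2\leq N\leq n$. There are a constant $c_1$ and injective partial
maps $E_w:\bin^{N-2}\to\bin^N$, computable uniformly in $w$, with the
following property.

Let $s=u\beta\gamma\in\bin^{N-2}$, where $l(u)=\ell$ and
$\beta=\Omega^b(w,u)$. Then $y=E_w(s)$ is defined. Let $Q$ be a model for
$y$ on $\bin^N$ with $K(Q|w)\leq b-c_1$, and let
$i=\lceil-\log Q(y)\rceil$. For every $v$ and every prefix $a$ of $s$ with
$l(a)\leq i-2\log n$,
\begin{equation}\label{eq:seal}
 K(y|w,Q,v)\leq^+i-l(a)+K(a|w,Q,i,v).
\end{equation}
The same holds with $K^H$ on both sides of \eqref{eq:seal}. The constants
depend only on the algorithms for $N,\ell,b$.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix $w$. At stage $t$, first consider the $t$-th
halting program given $w$. If it has length at most $b$ and outputs a model
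on $\bin^N$ that is not yet listed, \emph{list} this model. Next,
\emph{serve} one by one all strings $u'\beta'\gamma'\in\bin^{N-2}$, with
$l(u')=\ell$ and $l(\beta')=b$, that are not yet served and satisfy
$0.\beta'\leq\Omega_t(w,u')$. To serve a string means to choose its value
under $E_w$.

For a listed $Q$, an integer $0\leq i\leq2n$ and a string $a$ of length at
most $N-2$, let
\[
 S_{Q,i}=\{y:\lceil-\log Q(y)\rceil=i\}.
\]
Let $R(Q,a)$ be the number of extensions of $a$ served since $Q$ was listed,
and let $h(Q,i,a)$ be the number of those with a value in $S_{Q,i}$. Define
\[
 \Psi=\sum_{Q,i,a}2^{h(Q,i,a)}
      \bigl(1+2^{1-N}|S_{Q,i}|\bigr)^{-R(Q,a)} .
\]
A string is served with the first unused value for which the rational number
$\Psi$ does not increase.

Such a value exists. At least $2^{N-1}$ values are unused, so a uniformly
random unused value lies in $S_{Q,i}$ with probability at most
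$2^{1-N}|S_{Q,i}|$. If $a$ is a prefix of the served string, then
$2^{h(Q,i,a)}$ grows in expectation by a factor at most
$1+2^{1-N}|S_{Q,i}|$, while $R(Q,a)$ grows by one. The other terms do not
change. Hence $\Psi$ does not increase in expectation.

Every term of $\Psi$ equals $1$ when it is introduced, and there are at most
$2^b(2n+1)2^{N-1}\leq2^{3n}$ terms. So $\Psi\leq2^{3n}$ at all times. Using
$R(Q,a)\leq2^{N-2-l(a)}$ and $\log(1+\theta)\leq2\theta$, one obtains
\begin{equation}\label{eq:spread}
 h(Q,i,a)\leq3n+2^{-l(a)}|S_{Q,i}| .
\end{equation}

\emph{Timing.} Let $s$ and $Q$ be as in the statement. Then $Q$ is listed at
some stage $t$, and $s$ is served because $0.\beta<\Omega(w,u)$. Suppose $s$
is served before stage $t$. Then $\beta$ consists of the first $b$ bits of
$\Omega_t(w,u)$, and $t$ is computable from $w$ and $Q$. By
\eqref{eq:chaitin},
\[
 b\leq^+K(\beta|w,u)\leq^+K(Q|w)\leq b-c_1 ,
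\]
which is false for large $c_1$. So $s$ is served after $Q$ is listed.

\emph{Coding.} For $y'=E_w(s')\in S_{Q,i}$, where $i\leq2n$ and $s'$ is
served after $Q$ is listed, let
\[
 \mu(y'|w,Q,v)=\sum_a2^{\,l(a)-i-K(a|w,Q,i,v)} .
\]
The sum is over the prefixes $a$ of $s'$ with $l(a)\leq i-2\log n$. In all
other cases let $\mu=0$. This function is lower semicomputable. By
\eqref{eq:spread}, applied to the final values of $h$,
\begin{align*}
 \sum_{y'}\mu(y'|w,Q,v)
 &=\sum_{i\leq2n}\ \sum_{l(a)\leq i-2\log n}
   h(Q,i,a)\,2^{l(a)-i}\,2^{-K(a|w,Q,i,v)}\\
 &\leq\sum_{i\leq2n}\Bigl(\frac3n+2^{-i}|S_{Q,i}|\Bigr)\leq10 .
\end{align*}
The last step uses $2^{-i}|S_{Q,i}|\leq Q(S_{Q,i})$. For $i\leq2n$ the
coding theorem now gives \eqref{eq:seal}. For $i>2n$ the inequality is
trivial, since $i-l(a)>N$. For the claim about $K^H$, replace $K$ by $K^H$
in the definition of $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kraft}]
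Constants in this proof may depend on $\varepsilon$. Let
$\ell=\lfloor\varepsilon n/2\rfloor$ and $g(k)=\max\{0,f(k)-c_2\}$. Since
$K(k)\leq^+\log n$,
\[
 \sum_kg(k)\leq2^{-c_2}\sum_k2^{f(k)}=O(2^{-c_2}n).
\]
There are $\binom{n+1+q}{q}$ sequences of $n+1$ natural numbers with sum at
most $q$. Hence the constant $c_2$ can be fixed such that $K(g)\leq\ell$ for
large $n$.

Let $u\in\bin^\ell$ be a shortest program for $g$, followed by a padding
$\pi$ with $K(\pi|g,K(g))\geq l(\pi)$. Then $u$ computes $g$ and $\pi$, and
$K(u)=^+\ell$ by additivity. The function $2^{g(k)-K(k)}$ has sum at most
$2$ and is lower semicomputable from $g$. (For other $g$, stop the
enumeration before the sum exceeds $2$.) So $K(k|g)\leq^+K(k)-g(k)$, and
\begin{align}
 K(u|k)&\leq^+\kappa(k)+K(u|k,K(k))\nonumber\\
       &=^+\kappa(k)+K(u,k)-K(k)\nonumber\\
       &\leq^+\kappa(k)+\ell+K(k|g)-K(k)\nonumber\\
       &\leq^+\kappa(k)+\ell-f(k).\label{eq:help}
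\end{align}

Apply Lemma \ref{lem:seal} with $N=n$, $b=n-2-\ell$, and with $w$ and
$\gamma$ empty. Let $x=E(u\beta)$. By additivity and \eqref{eq:chaitin},
$K(x)=^+K(u,\beta)=^+n$.

Let $P$ be a model for $x$ with $C(P)\leq k\leq(1-\varepsilon)n$, and let
$i=\lceil-\log P(x)\rceil$. Then
\[
 K(P)\leq^+(1-\varepsilon)n+\log n,\qquad
 i\geq^+K(x)-K(P)\geq^+\varepsilon n-\log n .
\]
For large $n$ this gives $K(P)\leq b-c_1$ and $\ell\leq i-2\log n$. By
\eqref{eq:seal} with $a=u$ and $v=k$, and by \eqref{eq:help},
\[
 -\log P(x)-K(x|P,k)\geq^+\ell-K(u|k)\geq^+f(k)-\kappa(k).\qedhere
\]
\end{proof}

Taking $f=K(k)-1$ at one level $k\leq(1-\varepsilon)n$ and $f=-1$ elsewhere
gives a gap of size at least $K(k)-\kappa(k)-O(1)$. This is nearly the
largest possible, so the loss $\kappa(k)$ cannot be avoided. The same term
separates plain and prefix-free incompressibility in \cite{BS}.

\begin{proposition}\label{prop:loss}
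If $x\in\bin^n$, $K(x)\geq n-e$ with $e\geq0$, and $c_0\leq k\leq n$, then
\[
 W_x(k)\leq K(k)-\kappa(k)+2\log(\kappa(k)+1)+O(e+1).
\]
\end{proposition}

\begin{proof}
Terms $O(e+1)$ are omitted, so that $K(x)=n$. Let $\kappa=\kappa(k)$ and
$D=K(k,K(k)|x)$. Expanding $K(x,k,K(k))$ in two ways gives
$n+D=K(k)+K(x|k,K(k))$. Therefore
\begin{align*}
 K(x|k)+D&\geq K(x,K(k)|k)=\kappa+K(x|k,K(k),\kappa)\\
         &\geq\kappa-2\log(\kappa+1)+n+D-K(k).
\end{align*}
Cancel $D$ and apply Proposition \ref{prop:upper}(b).
\end{proof}

\section{A minimal typical model can consist mostly of noise}

An incompressible string is typical for the uniform distribution, so its
gaps do not affect its minimal models. Now a gap is placed directly above a
large $m$-depth.

\begin{proposition}\label{prop:minimal}
There is a constant $c_3$ such that the following holds.
\begin{enumerate}[(a)]
\item For every large $n$ there are $x\in\bin^n$ and $j$ such that
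 $k_x^e=j\pm O(\log n)$ for all $c_3\leq e\leq n/20$. Moreover, for all
 $c_3\leq c\leq\frac12\log n$, every $c$-good model for $x$ with
 $K(P)\leq n/8$ satisfies
 \[
  C(P)\geq j+\nu n\quad\text{and}\quad K^H(P)\geq\nu n,
  \qquad\text{where }\nu=2^{-c-K(c)-c_3}.
 \]
\item For every total computable $F$ and every $c\geq c_3$ there are strings
 $x$, with $k_x^c$ arbitrarily large, such that every $c$-good model for $x$
 with $K(P)\leq l(x)/8$ satisfies $K^H(P)\geq F(k_x^c)$.
\end{enumerate}
In both parts the bounds apply to all minimal models of the four kinds in
Definition \ref{def:models}, also if only set models are allowed.
\end{proposition}

The starting point is the idea in \cite[Section 5]{Bauwens} of a string that
does not reveal its own depth $j$. That suffices for sufficient statistics,
since they are computable from a shortest program for the string. It does
not suffice here: the strings in \cite{Bauwens} have no more Halting
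information than depth, and Proposition \ref{prop:upper}(c) then excludes
long gaps.

Therefore $j$ is sealed into a second part of $x$ by Lemma \ref{lem:seal}.
A model that gains about $j$ bits on $x$ gives away $j$ through the size of
$P(x)$, and so makes the second part compressible. (That the size of a model
carries information is also used in \cite{Vovk}.) A good model has to gain
much more than $j$ bits, and below complexity $n/8$ it can only do so by
containing noise. Two lemmas are needed. Throughout, let
\[
 r=\lfloor n/8\rfloor,\qquad b=2r,\qquad N=n-3r,\qquad M=r+N .
\]
Let $\ell\leq r$ be computable from $n$. Constants in the lemmas depend only
on the algorithm for $\ell$. For $j$ above a constant, let $\rho_j$ be the
$j$-bit string with $0.\rho_j=0.\Omega^j-2^{-j}$.

\begin{lemma}\label{lem:hide}
Let $u\in\bin^\ell$ with $K^H(u)\geq\ell$, and let $j\leq r$ be such that
$\rho_j$ is defined. Then $\rho_j$ has an extension $\alpha\in\bin^r$ with
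\[
 K(u,\alpha)=^+\ell+r,\qquad K^H(u,\alpha)\geq^+\ell+r-j .
\]
\end{lemma}

\begin{proof}
Since $H$ computes $\Omega^r$ and $K(\Omega^r)$, additivity gives
\[
 r+\ell\leq^+K(\Omega^r)+K^H(u)\leq^+K(\Omega^r,u)\leq^+\ell+K(\Omega^r|u).
\]
So $K(\Omega^r|u)\geq^+r$.

The next step is the covering argument for the Hardy--Littlewood maximal
inequality. The function $\varphi(\alpha)=2^{r-K(\alpha|u)}$ has average at
most $1$ on $\bin^r$. Call a string $\sigma$ of length at most $r$
\emph{heavy} if the average of $\varphi$ on its extensions exceeds $2^d$.
Heavy strings can be enumerated from $u$ and $d$. Those without a heavy
proper prefix have disjoint sets of extensions, with at most $2^{r-d}$
elements in total.

Let $\sigma^+$ be the lexicographic successor of $\sigma$ of the same
length, if it exists. Let $B_d$ be the set of $r$-bit extensions of the
strings $\sigma^+$ with $\sigma$ heavy. If $\sigma_0$ is the shortest heavy
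prefix of $\sigma$, then $\sigma^+$ extends $\sigma_0$ or $\sigma_0^+$.
Hence $|B_d|\leq2^{r-d+1}$, and each member of $B_d$ has complexity at most
$r-d+O(\log d)$ given $u$. For a large constant $d$ it follows that
$\Omega^r\notin B_d$. As $\rho_j^+=\Omega^j$, the string $\rho_j$ is not
heavy.

So at least three quarters of the extensions $\alpha$ of $\rho_j$ satisfy
$K(\alpha|u)\geq r-d-2$. At least half satisfy $K^H(\alpha|u)\geq r-j$.
Choose one with both properties, and apply additivity with
$K(u)=^+K^H(u)=^+\ell$.
\end{proof}

\begin{lemma}\label{lem:string}
There is a constant $c_4$ such that for all large $n$, all $u\in\bin^\ell$
with $K^H(u)\geq\ell$, and all $j$ with $c_4\leq j\leq r/2$, some
$x\in\bin^n$ has the following properties.
\begin{enumerate}[(i)]
\item $K(x)=^+M$, and some set $S$ with $K(S)\leq^+r/2$ has all four
 properties of Definition \ref{def:models} with $c=c_4$.
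\item Let $P$ be a model for $x$ with $K(P)\leq r$ and
 $\delta=\delta(x|P)\leq2r/3$. Then its \emph{gain}
 $k=M-\lceil-\log P(x)\rceil$ satisfies
 \begin{align}
  j-K(j)-\delta&\leq^+k\leq^+K(P),\label{eq:gain}\\
  \delta&\geq^+\ell-K(u|k),\label{eq:leak}\\
  K^H(P)&\geq^+k-j.\label{eq:noise}
 \end{align}
\item $k_x^e=j\pm O(\log j)$ for $c_4\leq e\leq r/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Write strings of length $n$ as $zy$, with $l(z)=3r$ and
$l(y)=N$. For a model $P$ let $P_1(z)=\sum_yP(zy)$. An injective partial
computable map $G:\bin^r\to\bin^{3r}$ is defined in stages. At stage $t$,
first list the output of $p_t$ if $l(p_t)\leq r$ and the output is a model
on $\bin^n$ that is not yet listed. Next, for each $\alpha'\in\bin^r$ without
a value and with $0.\alpha'\leq\Omega_t$, let $G(\alpha')$ be the first
unused $z$ such that
\begin{equation}\label{eq:avoid}
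 P_1(z)\leq2^{1-2r}\qquad\text{for all listed $P$.}
\end{equation}
At most $2^r$ models are listed, each excludes fewer than $2^{2r-1}$ strings,
and fewer than $2^r$ strings are used. So such a $z$ exists. Note that $G$
is defined on all extensions of $\rho_j$.

Take $\alpha$ from Lemma \ref{lem:hide} and let $\beta=\Omega^b(\alpha,u)$.
Choose $\gamma$ of length $N-2-\ell-b$ with
$K^H(\gamma|u,\alpha,K^H(u,\alpha))\geq l(\gamma)$. With the maps of Lemma
\ref{lem:seal}, let
\[
 z=G(\alpha),\qquad y=E_\alpha(u\beta\gamma),\qquad x=zy .
\]
The string $x$ and the tuple $(u,\alpha,\beta,\gamma)$ compute each other.
By \eqref{eq:chaitin} and additivity, $K(u,\alpha,\beta)=^+\ell+r+b$. Since
$H$ computes $\beta$ from $u$ and $\alpha$, also
$K(\gamma|u,\alpha,\beta)\geq^+l(\gamma)$. Additivity, without and with the
oracle, gives
\begin{equation}\label{eq:Kx}
 K(x)=^+M,\qquad K^H(x)\geq^+\ell+r-j+l(\gamma)=^+M-b-j .
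\end{equation}

\emph{Proof of (i).} Let $q=\lfloor r/2\rfloor\geq j$. Let $S$ consist of
all $G(\alpha')y'$ such that $\alpha'$ extends $\alpha^q$ and $y'\in\bin^N$.
Then $x\in S$, $K(S)\leq^+q$ and $\log|S|=M-q$. So $S$ is an $O(1)$-SS.
Since $q$ is computable from $n$, one has $K(x|q)=^+M$. Lemma
\ref{lem:basic} at level $q+O(1)$ gives the other three properties.

\emph{Proof of (ii).} The right inequality in \eqref{eq:gain} follows from
$M\leq^+K(P)-\log P(x)$. Let $Q(y')=P(zy')/P_1(z)$ and
$i=\lceil-\log Q(y)\rceil$. Then
\begin{equation}\label{eq:split}
 -\log P_1(z)+i=^+-\log P(x)=^+M-k .
\end{equation}
Given $P$, the string $x$ is described by $\alpha$ and the code of $y$ under
$Q$. Hence
\begin{equation}\label{eq:direct}
 K(x|P)\leq^+r+i .
\end{equation}
If $P$ were listed before $G(\alpha)$ is chosen, then \eqref{eq:avoid},
\eqref{eq:split} and \eqref{eq:direct} would give $\delta\geq^+r$, which is
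excluded. So $P$ is listed at a later stage $t$, and
$0.\rho_j\leq\Omega_t<0.\rho_j+2^{1-j}$. Since $P$ computes $t$,
\begin{equation}\label{eq:late}
 K(\rho_j|P)\leq^+K(j).
\end{equation}
Adding the remaining bits of $\alpha$ and all bits of $y$ shows that
$K(x|P)\leq^+K(j)+M-j$. This is the left inequality in \eqref{eq:gain}.

Now Lemma \ref{lem:seal} is applied with $w=\alpha$ and $v=P$. One has
$K(Q|\alpha)\leq^+r$, so $K(Q|\alpha)\leq b-c_1$ for large $n$. By
\eqref{eq:direct},
\[
 i\geq^+M-K(P)-r\geq N-r\geq4r,
\]
while $l(u\beta)\leq3r$. So both $a=u$ and $a=u\beta$ are allowed. Describe
$z$ by its code under $P_1$, and note that $z$ and $P$ compute $\alpha$ and
$Q$. With \eqref{eq:seal} and \eqref{eq:split} this gives
\begin{align}
 K(x|P)&\leq^+-\log P_1(z)+K(y|\alpha,Q,P)\nonumber\\
       &\leq^+M-k-l(a)+K(a|\alpha,Q,i,P),\label{eq:main}
\end{align}
and the same with $K^H$ throughout.

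Take $a=u$. By \eqref{eq:split}, the condition $\alpha,i,P$ determines $k$
within a constant. So the last term of \eqref{eq:main} is at most
$K(u|k)+O(1)$, which proves \eqref{eq:leak}. Next take $a=u\beta$ and use
the oracle. Since $K^H(u\beta|\alpha)\leq^+\ell$, one obtains
$K^H(x|P)\leq^+M-k-b$. By \eqref{eq:Kx},
\[
 M-b-j\leq^+K^H(x)\leq^+K^H(P)+M-k-b,
\]
which proves \eqref{eq:noise}.

\emph{Proof of (iii).} For some constant $c'$, all strings $G(\alpha')y'$
with $\alpha'$ extending $\rho_j$ have programs of length at most $M+c'$.
From $\rho_j$ one computes a $t$ such that $p_1,\dots,p_t$ include such a
program for each of them. Let $h$ be the largest integer with
$\Omega-\Omega_t\leq2^{-h}$. Then $\Omega^h$ is determined by $\rho_j$, $h$
and one bit. By \eqref{eq:chaitin}, $h\leq^+K(\rho_j)+K(h)$, so
$h\leq j+O(\log j)$. If $e\geq c_4$ and $c_4$ is large, then
$M+c'\leq K(x)+e$, and hence $k_x^e\leq h+1$.

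For the lower bound let $k'=k_x^e+1$, and assume $k'\leq j$, as otherwise
there is nothing to prove. Lemma \ref{lem:standard} gives a model with
\[
 K(P)\leq k'+O(\log j),\qquad -\log P(x)\leq K(x)+e-k'+1 .
\]
Then $K(P)\leq r$ and $\delta(x|P)\leq e+O(\log j)\leq2r/3$, so
\eqref{eq:late} applies. Therefore
$j\leq^+K(\rho_j)\leq^+K(P)+K(j)\leq k'+O(\log j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimal}]
In both parts $x$ is taken from Lemma \ref{lem:string}, and $c_3\geq c_4$.
By (i), every minimal model has $K(P)\leq r/2+O(\log n)\leq r$, which proves
the last claim. Below, $u\in\bin^\ell$ satisfies $K^H(u)\geq\ell$ and is also
read as a number less than $2^\ell$. Further, $P$ is a $c$-good model with
$K(P)\leq r$ and gain $k$. By Lemma \ref{lem:basic}, $\delta\leq^+c$, so
(ii) applies for large $n$.

(a) Let $\ell=\lfloor\log r\rfloor-2$ and $j=2^\ell+u\leq r/2$. The claim on
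the $m$-depth is (iii). Let $d=c+K(c)+c_5$ for a constant $c_5$, so that
$K(d)\leq^+K(c)+2\log c_5$. Suppose $|k-j|\leq2^{-d}n$. Then
\[
 K(u|k)\leq^+K(k-j)\leq^+K(d)+\log n-d ,
\]
and \eqref{eq:leak} gives
\[
 \delta\geq^+d-K(d)\geq^+c+c_5-2\log c_5 .
\]
For large $c_5$ this contradicts $\delta\leq^+c$. Hence $|k-j|>2^{-d}n$.

Since $c\leq\frac12\log n$, one has $2^{-d}n\geq n^{1/3}$ for large $n$,
while $k\geq j-O(\log n)$ by \eqref{eq:gain}. So $k>j+2^{-d}n$. Now
\eqref{eq:gain}, \eqref{eq:noise} and $C(P)\geq K(P)-O(\log n)$ give both
bounds if $c_3>c_5$.

(b) One may assume that $F$ is nondecreasing. Let $\ell$ be the exponent of
$2$ in $n$. This choice does not depend on $F$, so neither does $c_4$. Let
\[
 J_0=1,\qquad J_{t+1}=4F(2J_t)+8J_t .
\]
Take $\ell$ large in terms of $c$ and $F$, and then take for $n$ a
sufficiently large odd multiple of $2^\ell$. Let $t=2^\ell+u$ and
$j=J_t\leq r/2$.

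By \eqref{eq:gain}, $k\geq J_t/2$. If also $k<J_{t+1}/2$, then $k$
determines $t$, and $K(u|k)$ is bounded by a constant that depends only on
$F$. For large $\ell$ this contradicts \eqref{eq:leak}. Hence
$k\geq J_{t+1}/2$, and \eqref{eq:noise} gives $K^H(P)\geq F(2j)$. By (iii),
$j/2\leq k_x^c\leq2j$, which finishes the proof.
\end{proof}

\begin{corollary}\label{cor:noEquivalence}
For every $c\geq c_3$ there is a $\nu'>0$ such that for all large $n$ some
$x\in\bin^n$ has the following property. Let $P$ be a minimal $c$-typical
model or a minimal $c$-WSS of $x$. Let $Z$ be $\Omega^k$, or the first $2^k$
bits of the Halting sequence of a plain or prefix-free machine, for any
$k\leq2n$. Then $K(P|Z)\geq\nu'n$.
\end{corollary}

\begin{proof}
Since $H$ computes $Z$ from $k$, one has
$K(P|Z)\geq K^H(P)-O(\log n)$. Apply Proposition \ref{prop:minimal}(a), with
$K(c)\leq^+2\log c$.
\end{proof}

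The same proof applies to any $Z$ computed from $H$ and $k$, such as the
explicit model $P'_x$ of \cite{Bauwens}. Hence Corollaries 7.5 and 7.6 of
\cite{Bauwens} fail for every sufficiently large constant in the definition
of a typical model.

The step that does not go through is in the proof of Proposition 6.5 there.
For the least $k$ such that $K(x|k)$ is attained within a constant in Busy
Beaver time $BB(k)$, it is used that the time-bounded complexity of $x$ drops
between the times $BB(k-1)$ and $BB(k)$. But from $k-1$ to $k$ the condition
changes together with the time bound, and the change of condition alone can
make the difference.

Finally, the length of the gap in Proposition \ref{prop:minimal}(a) matches
the Kraft inequality.

\begin{corollary}\label{cor:rate}
Fix $e\geq c_3$. Let $L_x^c$ be the least plain complexity of a $c$-typical
model for $x$. For all sufficiently large $c$,
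\[
 \limsup_{n\to\infty}\ \max_{x\in\bin^n}\frac{L_x^c-k_x^e}{n}
 =\Theta(2^{-c}),
\]
with constants independent of $c$. The same holds for $c$-fitting models and
for $c$-WSS's.
\end{corollary}

\begin{proof}
The upper bound is Corollary \ref{cor:upper}. For the lower bound, apply
Proposition \ref{prop:minimal}(a) to the odd multiples $n$ of $2^c$. For
these $n$, $K(c)$ is bounded by an absolute constant, because $n$ is given.
\end{proof}

\end{document}
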